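\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\Sp{\mathbb{S}^{d-1}}
\def\ee{\mathcal{E}}
\def\FF{\mathcal{F}}
\def\BB{\mathcal{B}}
\def\VV{\mathcal{V}}
\def\LL{\mathcal{L}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\NF}{NF}
\DeclareMathOperator{\Var}{Var}

\title{Learning under Unknown Differential Constraints:\\ Minimax Rates with General Losses and Truncated Spherical Kernels}
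\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study supervised learning on spherical and Euclidean domains when the target satisfies a partial differential equation that is not given to the learner. For linear equations and systems with polynomial coefficients, of any order and any type, we determine the minimax rate. It is $n^{-2m/(2m+\delta)}$, where $m$ is the smoothness and $\delta\geq1$ is the differential dimension of the system. For $\delta=0$ and $m\geq\frac12$ it is $(\log n)/n$. One estimator, an aggregate of truncated kernel stochastic gradient iterates, attains these rates for locally strongly convex and smooth losses without knowing the equations, $\delta$ or $m$. In particular, any one unknown equation removes a full dimension from the rate. Conversely, for every system with $\delta\geq1$ and all $m$ above a threshold depending only on the input dimension, a learner who knows the system can do no better on small generic caps. The main step is to show that, although solution spaces may be infinite-dimensional and unstable, their polynomial moments of degree at most $L$ span only $O(L^\delta)$ dimensions, and that polynomially many subspaces approximate these spans for all equations of bounded degree. For bounded degree the estimator runs in polynomial time. Estimators linear in the responses gain nothing from an unknown equation, and in the statistical query model the exponent of the running time must grow with the degree.
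\end{abstract}

\section{Introduction}\label{sec:intro}

Fields measured on the sphere, such as sea-surface height or atmospheric pressure, usually obey differential equations. The analyst often does not know which ones: the medium is unknown, its interfaces are unmapped, or the measured field is coupled to others that are never observed. This paper asks how much such a latent constraint is worth statistically. Let $\Omega$ be a region of the unit sphere $\Sp$, and write $p=d-1$ for its dimension. Given independent samples $(X_i,Y_i)\in\Omega\times\mathcal Y$, $1\le i\le n$, from an unknown distribution $\rho$, we seek a function with small population risk
\[
\ee(f):=\EE_\rho\left[\ell(f(X),Y)\right].
\]
If the minimizer $f^*$ is only known to have $m$ derivatives, the optimal excess risk for least squares is of order $n^{-2m/(2m+p)}$ \cite{stone82}.

Bai, Christmann and Shi \cite{bai} analyzed truncated kernel stochastic gradient descent (T-kernel SGD) for this problem with general losses. They proved convergence of the derivatives of the estimator, and reported an experiment suggesting that the method adapts to a differential constraint which is never used in training. Their rates, however, are the same whether or not a constraint holds. This leaves a basic question: \emph{can a learner who is not told the equation learn as fast as one who is?} We show that the optimal rate under an unknown linear system with polynomial coefficients is obtained by replacing $p$ with the differential dimension of the system, and that knowing the system does not improve this rate locally.

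\subsection{Related Works and Discussion}

Rates for kernel SGD are governed by the smoothness of $f^*$ and the spectrum of a kernel chosen in advance \cite{dieuleveut}. For general losses, \cite{bai} obtains $n^{-m/(m+sp)}$ up to logarithms, where $s>\frac12$ is the capacity parameter. Physics-informed kernel methods build a \emph{known} differential operator into the estimator and can converge faster \cite{doumeche24,brogat}. The closest result is due to Doum\`eche \cite{doumeche26}, who treats a known operator with constant coefficients, allows for modeling error, and finds the Sobolev rate in one dimension less for exact solutions, with matching lower bounds on domains with a flat face. Known group invariances give a similar gain \cite{tahmasebi}. Methods of equation discovery such as \cite{rudy} aim at the operator itself. An accurate estimate of the operator does not by itself give a prediction rate, because solution spaces need not depend stably on the coefficients.

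Denoising under an \emph{unknown} equation goes back to Nemirovski and his coauthors \cite{goldenshluger,juditsky09}. Ostrovskii \cite{ostrovskii} recently obtained nearly minimax and tractable estimators for sequences satisfying an unknown linear recurrence. This line of work uses convolution filters and relies on translation invariance, and in the case of a recurrence the solution space is finite-dimensional. Here the coefficients vary and the solutions may depend on arbitrary functions of several variables. Our results also extend Stone's dimensionality reduction principle \cite{stone85}. Additive and multi-index models, whose rates are known \cite{stone85,baraud}, turn out to be particular differential constraints. To our knowledge, no dimension-reduced minimax rate was previously known for unknown partial differential equations with variable coefficients and arbitrary type.

Several tools are borrowed. The notion of dimension and the device of counting reduced derivatives come from the theory of holonomic functions \cite{lipshitz}, and especially from its extension to positive dimension by Chyzak, Kauers and Salvy \cite{chyzak}. Analytic continuation in the exponent of a polynomial is a classical device of that theory \cite{bernstein}. Linear relations among the moments of piecewise solutions of ordinary differential equations were used in \cite{batenkov}. What we add is a bound on the moment space of rough solutions that is uniform over equations, its discretization, and the statistical consequences.

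\subsection{Algorithm Overview and Main Contributions}

T-kernel SGD projects the stochastic gradient onto all spherical polynomials of degree at most $L$, a space of dimension about $L^p$. We project it onto much smaller subspaces. Theorem~\ref{thm:structure} constructs, without looking at the data, a polynomially long list of subspaces with the following property: whichever system of bounded degree and differential dimension $\delta$ the target solves, some member of dimension $O(L^\delta)$ approximates it essentially as well as all polynomials of degree $L$ do. We run SGD in each member and aggregate by exponential weights.

Theorem~\ref{thm:main} shows that the result has excess risk $O(n^{-2m/(2m+\delta)})$ for $\delta\geq1$, with no logarithmic loss. It assumes no ellipticity, hyperbolicity, well-posedness, boundary condition or bound on the size of the coefficients. Theorem~\ref{thm:lower} gives matching lower bounds, both over the class of all such systems and for each individual known system. Theorem~\ref{thm:limits} explains why no fixed kernel can replace the list, and gives evidence that a costly search is unavoidable.

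Section~\ref{sec:prelim} sets out the assumptions, the constraints and the algorithm. Section~\ref{sec:results} states and discusses the results. The paper is theoretical and reports no experiments. Proofs are collected in the Appendix.

\section{Preliminaries and Algorithm}\label{sec:prelim}

We first fix the domain and the loss, then define the differential dimension and give examples, and finally describe the estimator.

\subsection{Domains and Spherical Polynomials}

We use stereographic coordinates $z\in\RR^p$. With $v(z)=1+|z|^2$, the corresponding point of the sphere is $x=(2z,1-|z|^2)/v(z)$, and the surface measure is $2^pv^{-p}dz$. The domain $\Omega$ is a known nonempty union of connected components of $\{w_0\neq0\}$, where $w_0$ is a polynomial in $z$. This covers the whole sphere up to a point ($w_0=1$), caps and latitude bands. It also covers balls, boxes and space-time cylinders in $\RR^p$, so Euclidean regression is included.

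Let $\nu$ be the normalized surface measure on $\Omega$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$. Let $\Pi_L$ be the space of restrictions to $\Omega$ of polynomials in $x$ of degree at most $L$, so that $N_L:=\dim\Pi_L\asymp L^p$ \cite{dai}. We write $P_V$ for the orthogonal projection onto a subspace $V$, and put $P_L=P_{\Pi_L}$ and $E_L(f)=\|f-P_Lf\|$. For a fixed $B>0$, regularity is measured by
\[
\BB^m(R):=\left\{f:\ \|f\|_\infty\le B,\quad E_L(f)\le RL^{-m}\ \text{ for all }L\geq1\right\},\qquad m,R>0.
\]
Every function bounded by $B$ that extends to the Sobolev space $H^m(\Sp)$ belongs to such a class.

\subsection{Loss Functions}

The conditions on the loss and on the design follow \cite{bai}. They cover the least-squares, smoothed Huber and Poisson losses with bounded responses, and the logistic loss.

\begin{assumption}\label{as:loss}
There are $M>0$ and $0<\mu\le\Lambda$ such that, for all $y\in\mathcal Y$ and all distinct $u,u'\in[-B,B]$,
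\[
|\partial_u\ell(u,y)|\le M,\qquad \mu\le\frac{\partial_u\ell(u,y)-\partial_u\ell(u',y)}{u-u'}\le\Lambda .
\]
\end{assumption}

\begin{assumption}\label{as:dist}
The marginal $\rho_X$ has a density with $0<b_\rho\le d\rho_X/d\nu\le B_\rho$. There is a function $f^*$ with $\|f^*\|_\infty\le B$, $\ee(f^*)<\infty$ and $\EE[\partial_u\ell(f^*(X),Y)\mid X]=0$.
\end{assumption}

The last identity holds, for example, under the interior-point condition of \cite{bai}, since the reproducing kernel Hilbert space used there is dense in $L^2$. The two assumptions give, for $\|f\|_\infty\le B$,
\begin{equation}\label{eq:equiv}
\tfrac12\mu b_\rho\|f-f^*\|^2\le\ee(f)-\ee(f^*)\le\tfrac12\Lambda B_\rho\|f-f^*\|^2 .
\end{equation}

\subsection{Differential Constraints}

Derivatives are taken in $z$, in the sense of distributions. For $S\subset\{1,\dots,p\}$, let $\NN^S$ be the set of multi-indices supported in $S$.

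\begin{definition}\label{def:class}
Let $0\le\delta\le p$ and $D\geq1$ be integers. A function $f\in L^2(\nu)$ belongs to $\FF_{\delta,D}$ if there are a nonzero polynomial $w_1$ of degree at most $D$ and, for each $S$ with $|S|=\delta+1$, a nonzero operator
\[
A_S=\sum_{\alpha\in\NN^S,\ |\alpha|\le D}a_{S,\alpha}(z)\,\partial^\alpha,\qquad a_{S,\alpha}\in\RR[z],\quad\deg a_{S,\alpha}\le D,
\]
such that $A_Sf=0$ on $\Omega\cap\{w_1\neq0\}$. The \emph{differential dimension} $\delta(f)$ is the least $\delta$ such that $f\in\FF_{\delta,D}$ for some $D$.
\end{definition}

Thus $\FF_{p,D}=L^2(\nu)$, while $\FF_{p-1,D}$ consists of the solutions of \emph{some} nontrivial equation of order and degree at most $D$. Nothing is required on the unknown hypersurface $\{w_1=0\}$, which may carry sources or interfaces. The Laplace--Beltrami operator, and every operator built from the coordinates $x_i$ and angular derivatives, has rational coefficients in $z$ and is covered after clearing denominators.

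A \emph{system} $\LL$ is a finite set of linear differential operators with polynomial coefficients. Let $I(\LL)$ be the left ideal that it generates in the ring $\RR(z)\langle\partial\rangle$ of operators with rational coefficients. Its dimension $\delta(\LL)$ is the largest size of a set $S$ such that no nonzero element of $I(\LL)$ involves only derivatives $\partial^\alpha$ with $\alpha\in\NN^S$, and is zero if there is no such set. This is the Hilbert dimension of \cite{chyzak}. Informally, the general solution depends on arbitrary functions of $\delta(\LL)$ variables. Clearing denominators shows that all solutions of $\LL$ in $L^2(\nu)$ lie in $\FF_{\delta(\LL),D}$ for some $D=D(\LL)$.

\begin{proposition}\label{prop:examples}
For every $k\geq1$ there is $D=D(p,k,\deg w_0)$ such that $\FF_{\delta,D}$ contains each of the following functions, provided that it lies in $L^2(\nu)$.
\begin{itemize}
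\item[\rm(a).] $f_1+f_2$ and $\mathbf 1_Of_1$, where $f_1,f_2\in\FF_{\delta,k}$ and $O$ is a union of components of the complement of an algebraic hypersurface of degree at most $k$.
\item[\rm(b).] $h\cdot g(q_1,\dots,q_\delta)$, where $g$ is any bounded measurable function, $h,q_1,\dots,q_\delta$ are rational of degree at most $k$, and $(q_1,\dots,q_\delta)$ has a Jacobian of rank $\delta$ at some point.
\item[\rm(c).] For $\delta=p-1$, any component of a solution $u=(u_1,\dots,u_k)$ on $\Omega$ of an evolution system $\partial_1u=\sum_{|\beta|\le k,\,\beta_1=0}C_\beta(z)\partial^\beta u$, where the entries of the $C_\beta$ are polynomials of degree at most $k$.
\end{itemize}
\end{proposition}

Parts (a) and (b) include additive models and sums of ridge functions with unknown directions ($\delta=1$), multi-index models, and superpositions or patchworks of fields obeying different equations. Part (c) covers one observed component of a coupled system.

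\subsection{Aggregated Truncated Kernel Stochastic Gradient Descent}\label{sec:alg}

For a subspace $V\subset\Pi_n$ with orthonormal basis $(\phi_j)$, let $K_V(x,x')=\sum_j\phi_j(x)\phi_j(x')$. Write $\bar g=\max(-B,\min(B,g))$, and set $a=\mu b_\rho$ and $\gamma_t=4/(a(t+31))$. Starting from $g_0=0$, define
\begin{equation}\label{eq:sgd}
g_t=g_{t-1}-\gamma_t\Big(\partial_u\ell\big(\bar g_{t-1}(X_t),Y_t\big)K_V(X_t,\cdot)+aH_t\Big),\qquad H_t=P_V(g_{t-1}-\bar g_{t-1}).
\end{equation}
The term $H_t$ penalizes excursions outside $[-B,B]$ and replaces the projection step of \cite{bai}, in the spirit of the reductions in \cite{cutkosky}. On the whole sphere, $H_t$ may be replaced by the average of $(g_{t-1}-\bar g_{t-1})(X')K_V(X',\cdot)$ over $N_n$ fresh uniform points $X'$. Our proof covers both versions.

Algorithm~\ref{alg} runs \eqref{eq:sgd} over the finite families $\VV_{D,n}$ of Theorem~\ref{thm:structure} below. It combines the results by a progressive mixture; see \cite{jrt} for this rule and its history. Besides $\Omega$, $n$ and the constants in the assumptions, its only input is a search depth $D_n\geq1$.

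\begin{algorithm}[htbp]
\caption{Aggregated Truncated Kernel Stochastic Gradient Descent}\label{alg}
\begin{algorithmic}
\State \textbf{set}: $n_1=\lfloor n/2\rfloor$, $\eta=\mu/M^2$, and $\VV=$ the disjoint union of $\VV_{1,n},\dots,\VV_{D_n,n}$.
\State \textbf{initialize}: $\pi_V=2^{-D}/|\VV_{D,n}|$ for $V\in\VV_{D,n}$.
\State For each $V\in\VV$, run \eqref{eq:sgd} for $t=1,\dots,n_1$, and put $f_V=\bar g_{n_1}$.
\For{$t=n_1+1,\dots,n$}
\State $F_t=\sum_V\pi_Vf_V\big/\sum_V\pi_V$.
\State $\pi_V\leftarrow\pi_V\exp\big(-\eta\,\ell(f_V(X_t),Y_t)\big)$ for each $V\in\VV$.
\EndFor
\State \textbf{return} $\hat f_n=\frac1{n-n_1}\sum_{t=n_1+1}^nF_t$.
\end{algorithmic}
\end{algorithm}

Running times count real arithmetic operations and comparisons, evaluations of $\ell$, $\partial_u\ell$ and $\exp$, and uniform draws. Symmetric eigendecompositions are charged their usual cubic cost. If $\Omega$ is not the whole sphere, each integral over $\Omega$ counts as one operation.

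\section{Theoretical Results}\label{sec:results}

We begin with the upper bound and the approximation theorem behind it. We then turn to derivatives, to lower bounds, and to restricted classes of algorithms.

\subsection{Optimal Rates for Excess Risk}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:loss} and~\ref{as:dist} hold, and let $n\geq2$ and $D\le D_n$. For all $0\le\delta\le p$, $g\in\FF_{\delta,D}$ and $1\le L\le n$,
\begin{equation}\label{eq:oracle}
\EE\left[\ee(\hat f_n)-\ee(f^*)\right]\le C\left(\|f^*-g\|^2+E_L(f^*)^2+\frac{L^\delta+\log n}{n}\right),
\end{equation}
where $C$ depends only on $p$, $D$, $\deg w_0$ and the constants in the assumptions. In particular, uniformly over $f^*\in\FF_{\delta,D}\cap\BB^m(R)$,
\[
\EE\left[\ee(\hat f_n)-\ee(f^*)\right]=
\begin{cases}
O\big(n^{-\frac{2m}{2m+\delta}}\big),&\delta\geq1,\ m>0,\\[2pt]
O\big((\log n)/n\big),&\delta=0,\ m\geq\frac12 .
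\end{cases}
\]
If $D_n=D$ is constant, the algorithm makes one pass over the data and uses at most $n^C$ operations.
\end{theorem}

If $D_n\to\infty$, however slowly, then every target is learned at the rate of its own differential dimension $\delta(f^*)$. A target that obeys no equation is learned at the classical rate, so searching for a constraint costs only a constant factor in risk. The first term of \eqref{eq:oracle} shows that the gain persists when $f^*$ is only close to a solution.

As an example, consider a wave $\partial_t^2f=c(s)^2\partial_s^2f$ observed on a space-time rectangle, with $m=1$. Suppose that $c^2$ is an unknown polynomial of bounded degree, and that the initial and boundary data are unknown. The risk is $O(n^{-2/3})$, against $n^{-1/2}$ from smoothness alone. For $\delta=0$ the rate is nearly parametric, although the class contains oscillations of arbitrarily high frequency.

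Theorem~\ref{thm:main} rests on the following deterministic result.

\begin{theorem}\label{thm:structure}
There is $C=C(p,D,\deg w_0)$ with the following properties.
\begin{itemize}
\item[\rm(a).] Fix $w_1$ and $(A_S)_{|S|=\delta+1}$ as in Definition~\ref{def:class}. For every $L\geq1$, the projections $P_Lf$ of all their solutions $f\in L^2(\nu)$ span a space of dimension at most $CL^\delta$.
\item[\rm(b).] For each $n\geq2$ one can construct, in at most $n^C$ operations, a family $\VV_{D,n}$ of at most $n^C$ subspaces of $\Pi_n$ such that, for all $\delta$, all $f\in\FF_{\delta,D}$ and all $1\le L\le n$, some $V\in\VV_{D,n}$ satisfies
\[
\dim V\le CL^\delta,\qquad \dist(P_Lf,V)\le\|f\|/n .
\]
\end{itemize}
\end{theorem}

Part (a) uses exact linear relations among moments in place of an estimate for the differential equation, which is why the type of the equation plays no role. For part (b) we do not discretize the coefficients of the operators, since nearby operators can have very different solutions. We write the relevant projections as limits of rational matrix functions of boundedly many parameters, and discretize the \emph{values} of these functions.

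\subsection{Strong Convergence}

The improvement carries over to derivatives, which were the motivation for strong convergence in \cite{bai}.

\begin{corollary}\label{cor:strong}
In Theorem~\ref{thm:main}, let $\Omega$ be the whole sphere, $\delta\geq1$, $0\le k<m$ and $L=\lceil n^{1/(2m+\delta)}\rceil$. Then, uniformly over $f^*\in\FF_{\delta,D}\cap\BB^m(R)$,
\[
\EE\,\|P_L\hat f_n-f^*\|_{H^k(\Sp)}^2=O\big(n^{-\frac{2(m-k)}{2m+\delta}}\big).
\]
\end{corollary}

The final truncation uses $m$ and $\delta$, but not the equations. For $k=sp>p/2$, the exponent obtained in \cite{bai} is $2(m-k)/(2m+2k)$, which is smaller for every $\delta\le p$.

\subsection{Lower Bounds and the Value of Knowing the Equation}

The lower bounds use the \emph{binary model}: $X\sim\nu$, $Y\in\{-1,1\}$ and $\EE[Y\mid X]=f^*(X)$, with $B=1$ and the least-squares loss. It satisfies both assumptions, and the excess risk equals $\|f-f^*\|^2$. For a class $\mathcal G$, let $\mathfrak R_n(\mathcal G)=\inf_{\hat f}\sup_{f^*\in\mathcal G}\EE\|\hat f-f^*\|^2$, the infimum being over all estimators. In the next two theorems, $n$ is sufficiently large and $c>0$ does not depend on $n$.

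\begin{theorem}\label{thm:lower}
Let $R>0$.
\begin{itemize}
\item[\rm(a).] {\rm Unknown system.} For every $\Omega$, $m>0$ and $D\geq2p+2$, the risk $\mathfrak R_n(\FF_{\delta,D}\cap\BB^m(R))$ is at least $cn^{-2m/(2m+\delta)}$ if $\delta\geq1$, and at least $c(\log n)/n$ if $\delta=0$.
\item[\rm(b).] {\rm Known system.} Let $\LL$ be any system with $\delta=\delta(\LL)\geq1$. There is a proper algebraic subset of the sphere such that, for every point $x_0$ outside it, every sufficiently small cap $\Omega$ centered at $x_0$ and every $m\geq d/2$,
\[
\mathfrak R_n\big(\{f\in\BB^m(R):\ Af=0\text{ on }\Omega\text{ for all }A\in\LL\}\big)\geq cn^{-\frac{2m}{2m+\delta}} .
\]
\end{itemize}
\end{theorem}

Part (a) shows that both rates of Theorem~\ref{thm:main} are minimax optimal. Part (b) identifies $\delta(\LL)$ as the exact local statistical dimension of each system. In its setting, Algorithm~\ref{alg} with $D_n\to\infty$ is within a constant factor of the best estimator designed for $\LL$, simultaneously for all $\LL$. Some restriction on the domain is needed in (b), because global obstructions can remove solutions: a harmonic function on the whole sphere is constant. For $\delta=0$ and $m\geq\frac12$, a known system gives risk $O(1/n)$ by Theorem~\ref{thm:structure}(a) and Lemma~\ref{lem:sgd}. In this case the worst-case price of not knowing it is exactly a factor of order $\log n$.

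\subsection{Limits of Fixed Kernels and of Fast Algorithms}

An estimator is \emph{linear} if it has the form $\sum_iY_i\varphi_i$, where the functions $\varphi_i\in L^2(\nu)$ depend only on $X_1,\dots,X_n$. Kernel ridge regression, and kernel SGD and unprojected T-kernel SGD with the least-squares loss, are linear for any kernel and any preset hyperparameters. A \emph{statistical query algorithm} adaptively chooses square-integrable functions $\varphi(x,y)$. For each one it receives $\EE\varphi(X,Y)$ up to an adversarial error of at most $(\Var\varphi(X,Y)/n)^{1/2}$, the standard deviation of an empirical mean.

\begin{theorem}\label{thm:limits}
Consider the binary model on any $\Omega$, and let $m,R>0$.
\begin{itemize}
\item[\rm(a).] If $D\geq2p+2$, every linear estimator has worst-case risk at least $cn^{-2m/(2m+p)}$ over $\FF_{0,D}\cap\BB^m(R)$.
\item[\rm(b).] Let $\delta<p$, let $b\geq3$ be an integer, and let $D\geq3b+2p+2$. Every statistical query algorithm making at most $n^{(b-2)/(4m+2p)}$ queries has worst-case risk at least $cn^{-2m/(2m+\delta+1/(4b))}$ over $\FF_{\delta,D}\cap\BB^m(R)$.
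\end{itemize}
\end{theorem}

By (a), a fixed kernel draws no worst-case benefit even from the strongest latent constraints, for which $(\log n)/n$ is attainable. This is an instance of the familiar failure of linear methods on nonconvex classes \cite{donoho}. By (b), a statistical query algorithm that reaches the optimal exponent needs a number of queries whose exponent grows at least linearly in $D$.

\section{Conclusion}

A linear differential constraint with polynomial coefficients lowers the dimension in the minimax rate to its differential dimension, and the learner need not know the constraint to benefit from it. This holds for general losses, for derivatives, and for equations of every type. Algorithm~\ref{alg} establishes what is attainable, but it is not a practical method, and it does not retain the small memory of T-kernel SGD. We have not treated unknown coefficients that are merely smooth, or nonlinear equations. The latter will require further hypotheses, since a single nonlinear algebraic differential equation can have solutions approximating every continuous function \cite{rubel}.

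\begin{thebibliography}{99}\small
\bibitem{bai} J. Bai, A. Christmann and L. Shi. Truncated kernel stochastic gradient descent with general losses and spherical radial basis functions. arXiv:2510.04237, 2025.
\bibitem{baraud} Y. Baraud and L. Birg\'e. Estimating composite functions by model selection. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 50, 2014.
\bibitem{batenkov} D. Batenkov. Moment inversion problem for piecewise D-finite functions. \emph{Inverse Problems}, 25, 2009.
\bibitem{bernstein} I. N. Bernstein. The analytic continuation of generalized functions with respect to a parameter. \emph{Funct. Anal. Appl.}, 6, 1972.
\bibitem{blum} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.
\bibitem{brogat} L. Brogat-Motte, J. Bona-Pellissier, G. Meanti and L. Rosasco. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901, 2026.
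\bibitem{chyzak} F. Chyzak, M. Kauers and B. Salvy. A non-holonomic systems approach to special function identities. In \emph{ISSAC}, 2009. arXiv:0904.2761.
\bibitem{cutkosky} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.
\bibitem{dai} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
\bibitem{dieuleveut} A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.}, 44, 2016.
\bibitem{donoho} D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.}, 26, 1998.
\bibitem{doumeche26} N. Doum\`eche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.
\bibitem{doumeche24} N. Doum\`eche, F. Bach, G. Biau and C. Boyer. Physics-informed machine learning as a kernel method. In \emph{COLT}, 2024. arXiv:2402.07514.
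\bibitem{goldenshluger} A. Goldenshluger and A. Nemirovski. Adaptive de-noising of signals satisfying differential inequalities. \emph{IEEE Trans. Inform. Theory}, 43, 1997.
\bibitem{juditsky09} A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. \emph{Appl. Comput. Harmon. Anal.}, 27, 2009.
\bibitem{jrt} A. Juditsky, P. Rigollet and A. B. Tsybakov. Learning by mirror averaging. \emph{Ann. Statist.}, 36, 2008.
\bibitem{lipshitz} L. Lipshitz. The diagonal of a D-finite power series is D-finite. \emph{J. Algebra}, 113, 1988.
\bibitem{ostrovskii} D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024, revised 2026.
\bibitem{renegar} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.}, 13, 1992.
\bibitem{riquier} C. Riquier. \emph{Les syst\`emes d'\'equations aux d\'eriv\'ees partielles}. Gauthier-Villars, 1910.
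\bibitem{rubel} L. A. Rubel. A universal differential equation. \emph{Bull. Amer. Math. Soc.}, 4, 1981.
\bibitem{rudy} S. H. Rudy, S. L. Brunton, J. L. Proctor and J. N. Kutz. Data-driven discovery of partial differential equations. \emph{Sci. Adv.}, 3, 2017.
\bibitem{stein} E. M. Stein and S. Wainger. Oscillatory integrals related to Carleson's theorem. \emph{Math. Res. Lett.}, 8, 2001.
\bibitem{stone82} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.
\bibitem{stone85} C. J. Stone. Additive regression and other nonparametric models. \emph{Ann. Statist.}, 13, 1985.
\bibitem{tahmasebi} B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. In \emph{NeurIPS}, 2023.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}

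\appendix
\section{Appendix}

We prove Theorem~\ref{thm:structure} before Theorem~\ref{thm:main}, which depends on it. Constants $c,C$ may change from line to line. In Sections~\ref{app:pre} and~\ref{app:structure} they depend only on $p$, $\deg w_0$ and the stated degree bounds.

\subsection{Preliminaries}\label{app:pre}

\subsubsection{Reduction of Derivatives}

Fix $\delta<p$ and data $w_1,(A_S)$ as in Definition~\ref{def:class}. Let $f$ be a solution, extended by zero outside $\Omega$. Put
\[
\wt\alpha=\sum_{i=1}^p(D+1)^{i-1}\alpha_i,\qquad W=(D+1)^{p-1}.
\]
The weight is additive, is injective on $\{|\alpha|\le D\}$, and satisfies $|\alpha|\le\wt\alpha\le W|\alpha|$. Let $\alpha_S$ be the index of largest weight with $a_{S,\alpha_S}\neq0$, and set
\[
\tilde w=w_0w_1\prod_Sa_{S,\alpha_S},\qquad w=v\tilde w,\qquad U=\{w\neq0\}.
\]
Each component of $U$ is either contained in $\Omega\cap\{w_1\neq0\}$ or disjoint from $\Omega$. Hence, on all of $U$ and for every $S$,
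\begin{equation}\label{eq:solved}
w\,\partial^{\alpha_S}f=\sum_{|\beta|\le D,\ \wt\beta<\wt\alpha_S}c_{S,\beta}\,\partial^\beta f,
\end{equation}
where $c_{S,\beta}=-a_{S,\beta}w/a_{S,\alpha_S}$ for $\beta\in\NN^S$, and $c_{S,\beta}=0$ otherwise. The polynomials $w$ and $c_{S,\beta}$ have degree at most $D_1=2+\deg w_0+(2^p+1)D$.

We call $(\alpha_S)_S$ the \emph{pattern}, and collect the coefficients of $\tilde w$ and of the $c_{S,\beta}$ in a vector $\theta$. There are at most $C$ patterns, and $\theta$ has at most $C$ entries. An index $\gamma$ is \emph{free} if it lies in none of the sets $\alpha_S+\NN^p$. A free index has at most $\delta$ entries that are $\geq D$, since otherwise it would dominate some $\alpha_S$. Therefore
\begin{equation}\label{eq:free}
\#\{\gamma\text{ free}:|\gamma|\le l\}\le C(l+1)^\delta .
\end{equation}

\begin{lemma}\label{lem:reduce}
For each pattern and each $\beta\in\NN^p$ there are polynomials $n_{\beta,\gamma}(z,\theta)$, of degree at most $D_1\wt\beta$ in $z$ and at most $\wt\beta$ in $\theta$, such that every solution of \eqref{eq:solved} satisfies
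\[
w^{\wt\beta}\,\partial^\beta f=\sum_{\gamma\ \mathrm{free},\ \wt\gamma\le\wt\beta}n_{\beta,\gamma}\,\partial^\gamma f\qquad\text{on }U .
\]
\end{lemma}

\begin{proof}
We use induction on $\wt\beta$. If $\beta$ is free, take $n_{\beta,\beta}=w^{\wt\beta}$ and no other term. If $\beta=0$ is not free, then \eqref{eq:solved} gives $f=0$ on $U$, and we take the empty sum. Otherwise write $\beta=\alpha_S+\sigma$, with $S$ the first possible set in a fixed ordering, and apply $\partial^\sigma$ to \eqref{eq:solved}. Leibniz's rule gives
\[
w\,\partial^\beta f=\sum_{\wt\beta'<\wt\beta}c'_{\beta'}\,\partial^{\beta'}f,
\]
where each $c'_{\beta'}$ has degree at most $D_1$ in $z$ and is linear in $\theta$. Multiply by $w^{\wt\beta-1}$ and apply the induction hypothesis to each $\beta'$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:examples}}

For $\mathbf 1_Of_1$, multiply $w_1$ by the polynomial defining the hypersurface. For the other functions we use the counting argument of \cite{chyzak}. Suppose that $w$ is a nonzero polynomial of bounded degree with the following property. For each $l$, on $\Omega\cap\{w\neq0\}$, the derivatives $\partial^\alpha f$ with $|\alpha|\le l$, multiplied by a common power of $w$, are combinations of at most $C(l+1)^\delta$ fixed distributions, with polynomial coefficients of degree at most $C_l$. Choose $l$ with $\binom{l+\delta+1}{\delta+1}>C(l+1)^\delta$. For $|S|=\delta+1$, the rows of coefficients indexed by $\alpha\in\NN^S$, $|\alpha|\le l$, are then dependent over $\RR(z)$. Cramer's rule gives a dependence with polynomial coefficients of bounded degree, and this is the required operator $A_S$.

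For $f_1+f_2$ the property follows from Lemma~\ref{lem:reduce} and \eqref{eq:free}. In (b), let $w$ be the product of all denominators and the numerator of a nonzero maximal minor of the Jacobian. On $\{w\neq0\}$ the map $q$ is a submersion, so the chain rule holds for distributions. It expresses the derivatives through the $\binom{l+\delta}{\delta}$ distributions $(\partial^\beta g)\circ q$, $|\beta|\le l$. In (c), repeated use of the system expresses them through the $\partial^\beta u_j$ with $\beta_1=0$ and $|\beta|\le kl$, of which there are at most $C(l+1)^{p-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:structure}}\label{app:structure}

We include $\Pi_1,\dots,\Pi_n$ in $\VV_{D,n}$, which settles the case $\delta=p$. Let $\delta<p$, and fix $L$ and a pattern. Write $N=N_L$, and identify $\Pi_L$ with $\RR^N$ through an orthonormal basis $\phi_1,\dots,\phi_N$. Each $\tilde\phi_j=v^L\phi_j$ is a polynomial in $z$ of degree at most $2L$.

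For $\operatorname{Re}\lambda>0$ and $\xi\in\RR^p$, define
\[
\psi_\lambda=v^{-L-p}\big(|w|e^{-|z|^2}\big)^\lambda,\qquad
G_j(f;\lambda,\xi)=\int_\Omega f\phi_j\big(|w|e^{-|z|^2}\big)^\lambda e^{\xi\cdot z}\,d\nu .
\]
Up to a constant factor, $G_j$ equals $\int f\tilde\phi_j\psi_\lambda e^{\xi\cdot z}dz$. By dominated convergence, $G=(G_j)_{j\le N}$ is holomorphic in $\lambda$ and continuous in $\xi$, and
\begin{equation}\label{eq:limit}
\lim_{\lambda\downarrow0}G(f;\lambda,0)=P_Lf .
\end{equation}
Let $\mathcal Q$ be the space of vectors $q=(q_1,\dots,q_N)$ of real polynomials in $\xi$ of degree at most $L$, with the Euclidean norm on coefficients. Its dimension is $N\binom{L+p}{p}$. Let $\mathsf E_\xi:\mathcal Q\to\RR^N$ be evaluation at $\xi$.

\subsubsection{Relations among Moments}

\begin{lemma}\label{lem:T}
There is a matrix $\mathsf T(\theta,\lambda)$ acting on $\mathcal Q$, with at most $CL^{p+\delta}$ rows and with entries that are polynomials of degree at most $CL$ in $(\theta,\lambda)$, such that $\mathsf T(\theta,\lambda)q=0$ implies
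\begin{equation}\label{eq:div}
\sum_{j=1}^Nq_j(-\partial)\big(\tilde\phi_j\psi_\lambda f\big)=0\quad\text{on }U
\end{equation}
for every solution $f$ of \eqref{eq:solved}.
\end{lemma}

\begin{proof}
On $U$ we have $w\,\partial_i\psi_\lambda=r_i\psi_\lambda$, where $r_i=\lambda(\partial_iw-2z_iw)-2(L+p)z_i\tilde w$. Hence, for a polynomial $h$ and an integer $t\geq0$,
\[
\partial_i\big(\psi_\lambda w^{-t}h\,\partial^\beta f\big)=\psi_\lambda w^{-t-1}\Big((r_ih-th\,\partial_iw+w\,\partial_ih)\,\partial^\beta f+wh\,\partial_i\partial^\beta f\Big).
\]
Each differentiation raises the degrees of the numerators in $z$ and in $(\theta,\lambda)$ by at most $C$. The left side of \eqref{eq:div} involves at most $L$ differentiations. Apply Lemma~\ref{lem:reduce} to the resulting derivatives, all of weight at most $WL$, and pass to a common denominator. The left side becomes
\[
\psi_\lambda w^{-(W+1)L}\sum_{\gamma\ \mathrm{free},\ |\gamma|\le WL}h_\gamma\,\partial^\gamma f,
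\]
where $h_\gamma$ is linear in $q$ and is a polynomial of degree at most $CL$ in $(z,\theta,\lambda)$. Let $\mathsf T(\theta,\lambda)q$ list the coefficients of the $h_\gamma$ as polynomials in $z$. There are at most $CL^p$ coefficients for each $\gamma$, and at most $CL^\delta$ indices $\gamma$ by \eqref{eq:free}.
\end{proof}

The next lemma removes the contribution of the boundary and of the interfaces, where nothing is known about $f$.

\begin{lemma}\label{lem:orth}
Fix $\theta$ with $w\not\equiv0$. For all but finitely many $\lambda>0$, we have $q(\xi)\cdot G(f;\lambda,\xi)=0$ for all $q\in\ker\mathsf T(\theta,\lambda)$, all $\xi\in\RR^p$ and all solutions $f\in L^2(\nu)$ of \eqref{eq:solved}.
\end{lemma}

\begin{proof}
First let $\lambda>L$. Take a smooth function $\chi_1$ on $\RR$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$, and take $\chi_2\in C_c^\infty(\RR^p)$ equal to $1$ near the origin. Testing \eqref{eq:div} against $\varphi=e^{\xi\cdot z}\chi_1(w/\epsilon)\chi_2(z/r)\in C_c^\infty(U)$ gives
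\[
\sum_j\int f\tilde\phi_j\psi_\lambda\,q_j(\partial)\varphi\,dz=0 .
\]
Fix $r$. Derivatives of $\chi_1(w/\epsilon)$ of orders $1,\dots,L$ are $O(\epsilon^{-L})$ on the support of $\varphi$ and vanish unless $|w|\le2\epsilon$, where $\psi_\lambda=O(\epsilon^\lambda)$. Since $f$ is locally integrable, the terms containing them tend to zero with $\epsilon$. Now let $r\to\infty$. The Gaussian factor justifies dominated convergence, and $q_j(\partial)e^{\xi\cdot z}=q_j(\xi)e^{\xi\cdot z}$ gives the claim for $\lambda>L$.

Next choose a basis $q^{(1)},\dots,q^{(s)}$ of the kernel of $\mathsf T(\theta,\cdot)$ over the field $\RR(\lambda)$, with entries polynomial in $\lambda$. For all but finitely many real $\lambda$, its values form a basis of $\ker\mathsf T(\theta,\lambda)$. Each function $\lambda\mapsto q^{(i)}(\lambda;\xi)\cdot G(f;\lambda,\xi)$ is holomorphic on $\operatorname{Re}\lambda>0$ and vanishes for real $\lambda>L$. It therefore vanishes for all $\lambda>0$.
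\end{proof}

\begin{lemma}\label{lem:rank}
Let $V(\theta,\lambda,\xi)=(\mathsf E_\xi\ker\mathsf T(\theta,\lambda))^\perp\subset\RR^N$. For every $(\theta,\lambda)$, the inequality $\dim V(\theta,\lambda,\xi)\le CL^\delta$ holds for a dense set of $\xi$.
\end{lemma}

\begin{proof}
Put $Z=\ker\mathsf T(\theta,\lambda)$, and let $k$ be the dimension of its span in $\RR(\xi)^N$ over the field $\RR(\xi)$. This span projects injectively onto some set of $k$ coordinates. Hence $Z$ embeds in the space of $k$-tuples of polynomials of degree at most $L$, and Lemma~\ref{lem:T} gives
\[
N\binom{L+p}{p}-CL^{p+\delta}\le\dim Z\le k\binom{L+p}{p}.
\]
Thus $N-k\le CL^\delta$. Outside the zero set of a nonzero $k\times k$ minor we have $\dim\mathsf E_\xi Z\geq k$.
\end{proof}

Let $f_1,\dots,f_s$ be solutions and let $\epsilon>0$. Using \eqref{eq:limit}, choose first a small $\lambda$ allowed by Lemma~\ref{lem:orth}, and then a small $\xi$ allowed by Lemma~\ref{lem:rank}. The space $V=V(\theta,\lambda,\xi)$ contains every $G(f_i;\lambda,\xi)$, so
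\begin{equation}\label{eq:near}
\dim V\le CL^\delta,\qquad\dist(P_Lf_i,V)\le\epsilon\quad(1\le i\le s).
\end{equation}
If the $P_Lf_i$ are linearly independent and $\epsilon$ is small enough, their projections onto $V$ are also independent. Hence $s\le CL^\delta$, which proves part (a).

\subsubsection{Construction of the Finite Family}

For arbitrary real values of the parameters $u=(\theta,\lambda,\xi,\tau_1,\tau_2)$, define
\[
\mathsf H=\big(I+\tau_1^2\,\mathsf T^\top\mathsf T\big)^{-1},\qquad
\mathsf S(u)=\big(I+\tau_2^2\,\mathsf E_\xi\mathsf H\mathsf E_\xi^\top\big)^{-1}.
\]
As $\tau_1\to\infty$, the matrix $\mathsf H$ tends to the projection onto $\ker\mathsf T$. Consequently
\begin{equation}\label{eq:proj}
\lim_{\tau_2\to\infty}\lim_{\tau_1\to\infty}\mathsf S(u)=P_{V(\theta,\lambda,\xi)} .
\end{equation}
The matrix $\mathsf S(u)$ is symmetric, with entries in $[-1,1]$. Let $L\le n$. By Cramer's rule, $\mathsf S_{ij}=s_{ij}/s_0$, where $s_{ij}$ and $s_0$ are polynomials in $u$ of degree at most $n^C$, and $s_0>0$ everywhere. Since $u$ has at most $C$ entries, these polynomials can be computed by interpolation in $n^C$ operations.

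Round the entries of $\mathsf S(u)$ down to multiples of $h=1/(8nN)$, and call the result $\tilde{\mathsf S}(u)$. It is symmetric and lies within $1/(8n)$ of $\mathsf S(u)$ in operator norm. It is determined by the signs of the at most $n^C$ polynomials $s_{ij}-khs_0$, where $k$ is an integer with $|k|\le1/h$. We use the following result \cite[Proposition 4.1]{renegar}: \emph{$J$ real polynomials of degree at most $t\geq2$ in $r$ variables realize at most $(Jt)^{O(r)}$ sign vectors, and these can be listed in $(Jt)^{O(r)}$ operations.} So $\tilde{\mathsf S}(u)$ takes at most $n^C$ values, which can be listed in $n^C$ operations. For each value, add to $\VV_{D,n}$ the span of its eigenvectors with eigenvalues greater than $\frac12$. Do this for every $\delta<p$, every pattern and every $L\le n$.

Now let $0\neq f\in\FF_{\delta,D}$; the case $f=0$ is covered by the same construction with any $\epsilon$. Take $V$ from \eqref{eq:near} with $\epsilon=\|f\|/(2n)$, and put $y=P_VP_Lf$. By \eqref{eq:proj}, some listed matrix satisfies $\|\tilde{\mathsf S}-P_V\|\le1/(4n)$. Let $\tilde V$ be the subspace associated with it. Weyl's eigenvalue inequality gives $\dim\tilde V=\dim V$. Since $I-\tilde{\mathsf S}\geq\frac12I$ on the invariant subspace $\tilde V^\perp$,
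\[
\dist(y,\tilde V)\le2\|(I-\tilde{\mathsf S})y\|=2\|(P_V-\tilde{\mathsf S})y\|\le\frac{\|f\|}{2n}.
\]
Hence $\dist(P_Lf,\tilde V)\le\|f\|/n$, which proves part (b). \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:strong}}

\subsubsection{Convergence in One Subspace}

\begin{lemma}\label{lem:sgd}
Under Assumptions~\ref{as:loss} and~\ref{as:dist}, the iterates \eqref{eq:sgd} satisfy, for $t\geq1$,
\[
\EE\|\bar g_t-f^*\|^2\le C\left(\dist(f^*,V)^2+\frac{1+\dim V}{t}\right),
\]
where $C$ depends only on the constants in the assumptions.
\end{lemma}

\begin{proof}
Put $h=P_Vf^*$, $\epsilon=\|f^*-h\|$ and $a'=\Lambda B_\rho\geq a$. Condition on the past, write $g=g_{t-1}$, and let $\Xi$ be the expression multiplied by $\gamma_t$ in \eqref{eq:sgd}. Both versions of $H_t$ have mean $P_V(g-\bar g)$ and satisfy $\EE\|H_t\|^2\le2\|g-\bar g\|^2$. For the sampled version, this follows from $K_V(x,x)\le K_{\Pi_n}(x,x)=N_n$.

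By the assumptions,
\[
\EE[\partial_u\ell(\bar g(X),Y)\mid X=x]\,\frac{d\rho_X}{d\nu}(x)=\kappa_0(x)\,(\bar g-f^*)(x),\qquad a\le\kappa_0\le a' .
\]
Since $|f^*|\le B$, the functions $\bar g-f^*$ and $g-\bar g$ never have opposite signs. It follows that $\EE\,\Xi=P_V(\kappa\cdot(g-f^*))$ for a function $\kappa$ with $a\le\kappa\le a'$, and that $|g-\bar g|\le|g-f^*|$. We have $g-h\in V$ and $2(g-f^*)(g-h)\geq(g-h)^2-(h-f^*)^2$. We also have $\int K_V(x,x)d\nu=\dim V$. Therefore
\begin{align*}
2\langle\EE\,\Xi,g-h\rangle&\geq a\|g-h\|^2-a'\epsilon^2,\\
\EE\|\Xi\|^2&\le2M^2B_\rho\dim V+4a^2\big(\|g-h\|^2+\epsilon^2\big).
\end{align*}
Since $a\gamma_t\le\frac18$, expanding the square gives
\[
\EE\|g_t-h\|^2\le\Big(1-\frac{a\gamma_t}2\Big)\EE\|g_{t-1}-h\|^2+\frac32a'\gamma_t\epsilon^2+2M^2B_\rho\gamma_t^2\dim V .
\]
Set $e_t=\EE\|g_t-h\|^2-3a'\epsilon^2/a$, $k=t+31$ and $Q=\max(31B^2,\,32M^2B_\rho a^{-2}\dim V)$. Then $e_0\le Q/31$ and $e_t\le(1-2/k)e_{t-1}+Q/k^2$. Because $\frac{k-2}{k-1}+\frac1k\le1$, induction gives $e_t\le Q/(t+31)$. Finally, $\|\bar g_t-f^*\|^2\le\|g_t-f^*\|^2=\|g_t-h\|^2+\epsilon^2$.
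\end{proof}

\subsubsection{Aggregation and Rates}

For $\eta=\mu/M^2$, the function $u\mapsto e^{-\eta\ell(u,y)}$ is concave on $[-B,B]$. Indeed, its derivative is Lipschitz, and $\eta(\partial_u\ell)^2\le\mu\le\partial_u^2\ell$ almost everywhere. Let $Z_t$ be the total weight after step $t$, and let $\pi_V^0$ denote the initial weights. Concavity gives $Z_t/Z_{t-1}\le\exp(-\eta\ell(F_t(X_t),Y_t))$. Multiplying over $t$ and using $Z_{n_1}\le1$, we obtain for every $V\in\VV$
\[
\sum_{t>n_1}\ell(F_t(X_t),Y_t)\le\sum_{t>n_1}\ell(f_V(X_t),Y_t)+\frac1\eta\log\frac1{\pi_V^0}.
\]
Both $F_t$ and $f_V$ are independent of $(X_t,Y_t)$. Taking expectations and using convexity,
\begin{equation}\label{eq:agg}
\EE\,\ee(\hat f_n)\le\EE\,\ee(f_V)+\frac{2}{\eta n}\log\frac1{\pi_V^0}.
\end{equation}

Given $g\in\FF_{\delta,D}$ and $L\le n$, take $V\in\VV_{D,n}$ from Theorem~\ref{thm:structure}(b). Then $\log(1/\pi_V^0)\le C\log n$, $\dim V\le CL^\delta$, and
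\[
\dist(f^*,V)\le E_L(f^*)+\|P_L(f^*-g)\|+\frac{\|g\|}n\le E_L(f^*)+2\|f^*-g\|+\frac Bn .
\]
Combining \eqref{eq:agg}, \eqref{eq:equiv} and Lemma~\ref{lem:sgd} proves \eqref{eq:oracle}. For the rates, take $g=f^*$, with $L=\lceil n^{1/(2m+\delta)}\rceil$ if $\delta\geq1$ and $L=n$ if $\delta=0$. For constant $D_n$ there are at most $n^C$ subspaces, each of dimension at most $N_n$, which gives the bound on the running time. This proves Theorem~\ref{thm:main}.

On the whole sphere, $\|h\|_{H^k}\le CL^k\|h\|$ for $h\in\Pi_L$. Splitting $f^*-P_Lf^*$ into dyadic blocks of degrees gives
\[
\|P_L\hat f_n-f^*\|_{H^k}^2\le CL^{2k}\|\hat f_n-f^*\|^2+C\sum_{j\geq0}(2^jL)^{2k}E_{2^jL}(f^*)^2 .
\]
By Theorem~\ref{thm:main} and \eqref{eq:equiv}, the expectation is $O(L^{2k-2m})$. This proves Corollary~\ref{cor:strong}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In the binary model, the Kullback--Leibler divergence of one sample under $f$ from one sample under $0$ is at most their $\chi^2$-divergence, which is $\|f\|^2$. Fano's inequality \cite{tsybakov} therefore gives the following.

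\begin{itemize}
\item[(F)] If $f_1,\dots,f_J\in\mathcal G$ are at mutual distance at least $2\epsilon$, with $J\geq16$ and $n\max_i\|f_i\|^2\le\frac14\log J$, then $\mathfrak R_n(\mathcal G)\geq\epsilon^2/2$.
\end{itemize}

\subsubsection{Proof of Part (a)}\label{app:cube}

Choose a closed cube $Q\subset\Omega$ with sides parallel to the axes. Translations and dilations of $z$ preserve the conditions in Definition~\ref{def:class}, so we use coordinates in which $Q=[0,1]^p$. On $Q$ the density of $\nu$ is bounded above and below. Let $k=2\lceil m\rceil+1$, and let $\chi(z)=\prod_i(z_i(1-z_i))^k$ on $Q$ and $\chi=0$ elsewhere. We record three facts.

\begin{itemize}
\item[(i)] If $|u|\le2$ and $\int_Qu^2dz\geq c_0>0$, then $\|\chi u\|\geq c$. This holds because $\chi$ is bounded below outside a subset of $Q$ of volume $c_0/8$.
\item[(ii)] If $|\partial^\alpha u|\le C_\alpha L^{|\alpha|}$ on $Q$ for all $\alpha$, and $0<t\le c_1L^{-m}$ with $c_1$ small, then $t\chi u\in\BB^m(R)$ and $|t\chi u|\le\frac12$. Indeed, $\chi u$ is $C^{2j}$ on the sphere for $j=\lceil m\rceil$, and $|\Delta_{\Sp}^j(\chi u)|\le CL^{2j}$. Its expansion in spherical harmonics gives $E_l(\chi u)\le C\min(1,(L/l)^{2j})\le C(L/l)^m$.
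\item[(iii)] If $u$ satisfies a nontrivial equation in $\partial_i$ alone, of order at most $2$ and degree at most $r$, then $\chi u$ satisfies one of order at most $2$ and degree at most $r+4$, off the zero set of $w_1=\prod_iz_i(1-z_i)$. To see this, replace $\partial_i$ by $\partial_i-k(1-2z_i)/(z_i(1-z_i))$ and multiply by $z_i^2(1-z_i)^2$.
\end{itemize}

For $\delta\geq1$, split $[0,1]^\delta$ into $L^\delta$ equal cubes. Let $\beta_j(z_1,\dots,z_\delta)$ be rescaled copies of a fixed nonzero smooth bump with values in $[0,1]$, one supported in each cube. For signs $\varepsilon=(\varepsilon_j)$, put $u_\varepsilon=\sum_j\varepsilon_j\beta_j$. Every set of $\delta+1$ coordinates contains some $i>\delta$, and $\partial_iu_\varepsilon=0$ for such $i$. By (ii) and (iii), $c_1L^{-m}\chi u_\varepsilon\in\FF_{\delta,D}\cap\BB^m(R)$. The Varshamov--Gilbert bound \cite{tsybakov} provides at least $2^{L^\delta/8}$ sign vectors that differ pairwise in at least $L^\delta/8$ places. By (i), the corresponding functions are $cL^{-m}$-separated. Apply (F) with $L=\lceil n^{1/(2m+\delta)}\rceil$ and $c_1$ small.

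For $\delta=0$, consider
\begin{equation}\label{eq:cos}
h_j=\chi\cos(2\pi j\cdot z),\qquad j\in\{1,\dots,L\}^p .
\end{equation}
They belong to $\FF_{0,D}$ by (iii), and they are $c$-separated by (i). Take $L=\lceil n^{1/(4m)}\rceil$ and $t^2=c_2(\log n)/n$ with $c_2$ small. For large $n$, (ii) applies to the functions $th_j$, and (F) gives the bound. \qed

\subsubsection{Proof of Part (b)}

We first construct many analytic solutions. This is a quantitative linear case of Riquier's existence theorem \cite{riquier}.

\begin{lemma}\label{lem:riquier}
Let $\delta=\delta(\LL)\geq1$. There is a nonzero polynomial $w$ such that, whenever $w(z_0)\neq0$, there are affine coordinates $\zeta$ centered at $z_0$ with the following property. For each $L\geq1$ there is a space $W_L$ of real-analytic solutions of $\LL$, of dimension at least $\binom{L+\delta}{\delta}$, and a norm $\|\cdot\|_*$ on it, such that every $f\in W_L$ is holomorphic on $\{\sum_i|\zeta_i|<1\}\subset\CC^p$ and
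\begin{equation}\label{eq:growth}
\sup_{\sum_i|\zeta_i|\le1/2}|f|\le2\|f\|_*,\qquad
\sup_{\max_i|\zeta_i|\le\epsilon}|f|\geq\epsilon^L\|f\|_*\quad\Big(0<\epsilon\le\frac1{2p}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\prec$ be the graded lexicographic order, and write $I=I(\LL)$. The leading exponents of the nonzero elements of $I$ form a set closed under adding elements of $\NN^p$. By Dickson's lemma it equals $\bigcup_{i\le s}(\alpha_i+\NN^p)$, where
\[
Q_i=\partial^{\alpha_i}-\sum_{\beta\prec\alpha_i}c_{i,\beta}\,\partial^\beta\in I .
\]
Call the remaining exponents \emph{standard}. Let $w$ be a common denominator of the $c_{i,\beta}$, and let $\mathcal R=\RR[z,1/w]$. Division by the operators $\partial^\sigma Q_i$ reduces any $A\in\mathcal R\langle\partial\rangle$, modulo $I$, to a combination $\NF(A)=\sum_\gamma\NF(A)_\gamma\partial^\gamma$ of standard derivatives with coefficients in $\mathcal R$, and does not raise the order. This combination is unique, because no nonzero combination of standard derivatives lies in $I$. Hence $\NF$ is left $\mathcal R$-linear and vanishes on $I\cap\mathcal R\langle\partial\rangle$. For some $S$ of size $\delta$, the derivatives $\partial^\alpha$ with $\alpha\in\NN^S$ are independent over $\RR(z)$ modulo $I$. There are therefore at least $\binom{L+\delta}{\delta}$ standard exponents with $|\gamma|\le L$.

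Assign arbitrary real numbers $y_\gamma$ to these exponents, and $y_\gamma=0$ to the other standard ones. Define a formal series $f$ at $z_0$ by $\partial^\alpha f(z_0)=\sum_\gamma\NF(\partial^\alpha)_\gamma(z_0)y_\gamma$. By linearity, $(Af)(z_0)=\sum_\gamma\NF(A)_\gamma(z_0)y_\gamma$ for all $A\in\mathcal R\langle\partial\rangle$. Applying this to $\partial^\sigma A$ for all $\sigma$ shows that $Af=0$ formally when $A\in\LL$ or $A=Q_i$. Let $W_L$ be the space of these series. Since $\partial^\gamma f(z_0)=y_\gamma$ for standard $\gamma$, it has the required dimension.

To prove convergence, let $k_j=T^p+T^{p-j}$ with an integer $T>\max_i|\alpha_i|$. Then $k\cdot\beta<k\cdot\alpha_i$ whenever $\beta\prec\alpha_i$. Substitute $z_j=z_{0,j}+t^{k_j}\zeta_j$. From now on, derivatives are taken in $\zeta$. The equations $Q_if=0$ become
\[
\partial^{\alpha_i}f=\sum_{\beta\prec\alpha_i}\tilde c_{i,\beta}\,\partial^\beta f,\qquad\tilde c_{i,\beta}=t^{k\cdot(\alpha_i-\beta)}c_{i,\beta}.
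\]
For small $t>0$, the $\tilde c_{i,\beta}$ are holomorphic near the closed polydisc of radius $2$, and $\sum_\beta\sup|\tilde c_{i,\beta}|\le\frac12$ there. Cauchy's estimate gives $\sum_\beta|\partial^\tau\tilde c_{i,\beta}(0)|\le\frac12|\tau|!\,2^{-|\tau|}$.

Define $\|f\|_*$ as the maximum of $|\partial^\gamma f(0)|/|\gamma|!$ over standard $\gamma$. We show by induction along $\prec$ that $|\partial^\gamma f(0)|\le|\gamma|!\,\|f\|_*$ for every $\gamma$. For $\gamma=\alpha_i+\sigma$, Leibniz's rule and $\sum_{|\tau|=l}\binom\sigma\tau=\binom{|\sigma|}l$ give
\[
|\partial^\gamma f(0)|\le\frac12\sum_{l=0}^{|\sigma|}\binom{|\sigma|}{l}\,l!\,2^{-l}\,(|\gamma|-l)!\,\|f\|_*\le|\gamma|!\,\|f\|_* .
\]
By the multinomial theorem, $|f(\zeta)|\le\|f\|_*\sum_l(\sum_i|\zeta_i|)^l$. This gives convergence and the first bound in \eqref{eq:growth}. The maximum defining $\|f\|_*$ is attained at some $|\gamma|\le L$, so Cauchy's estimate gives the second.
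\end{proof}

Let $x_0$ correspond to such a point $z_0$. Let $y\in\RR^p$ be orthonormal coordinates of the projection of $x$ onto $x_0^\perp$, and let $\Omega$ be the cap $\{|y|<r\}$ around $x_0$, with $r\le\frac12$. Polynomials in $y$ are spherical polynomials of at most the same degree, and $\nu$ is within a factor $2$ of normalized Lebesgue measure in $y$. There is $C_1=C_1(p)\geq1$ such that every polynomial $h(y)$ of degree at most $K$, $K\geq1$, satisfies
\begin{equation}\label{eq:poly}
\sup_{y\in\CC^p,\,|y|\le r}|h|\le C_1^K\|h\|,\qquad\sup_\Omega|h|\le C_1K^{d/2}\|h\| .
\end{equation}
By scaling, it is enough to check these for Lebesgue measure on the unit ball. The first follows by expanding $h$ in products of Legendre polynomials on an inscribed cube, since their coefficients grow at most exponentially with the degree. For the second, note that uniform measure on $\mathbb S^{p+1}$ projects to uniform measure on the unit ball of $\RR^p$. The reproducing kernel of the polynomials of degree at most $K$ on $\mathbb S^{p+1}$ is $O(K^{p+1})$ on the diagonal, and $p+1=d$.

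The change of variables $y\mapsto\zeta$ is biholomorphic near $0$. By \eqref{eq:growth}, there are $r_0,c_0\in(0,1)$, independent of $L$, such that every $f\in W_L$ with $\|f\|_*=1$ satisfies
\[
\sup_{y\in\CC^p,\,|y|\le r_0}|f|\le2,\qquad\sup_{y\in\CC^p,\,|y|\le r}|f|\geq(c_0r)^L\quad(r\le r_0).
\]
Fix any $r$ with $\varrho:=r/r_0\le1/(4C_1)$. Let $h_l$ be the Taylor polynomial of $f$ in $y$ of degree $l$. Cauchy's estimate on complex lines through $0$ gives $|f-h_l|\le2\varrho^l$ on the complex ball of radius $r$. Choose an integer $\kappa$ such that $K=\kappa L$ satisfies $2\cdot4^{-K}\le\frac14(c_0r)^L$ for all $L\geq1$. Then $2\varrho^K\le\frac14C_1^{-K}(c_0r)^L$, and \eqref{eq:poly} yields
\[
\|f\|\geq\|h_K\|-2\varrho^K\geq\tfrac34C_1^{-K}(c_0r)^L-2\varrho^K\geq4\varrho^K .
\]
By homogeneity, every $f\in W_L$ therefore satisfies $\sup_\Omega|f-h_l|\le4^{K-l}\|f\|$ for $l\geq K$. Together with $E_l(f)\le\|f\|$ and the second bound in \eqref{eq:poly}, this gives
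\[
E_l(f)\le C(L/l)^m\|f\|\quad(l\geq1),\qquad\|f\|_\infty\le CL^{d/2}\|f\| .
\]
Since $m\geq d/2$, the ball of radius $\epsilon=c_1L^{-m}$ in $(W_L,\|\cdot\|)$ lies in $\BB^m(R)$ when $c_1$ is small. A volume comparison shows that it contains at least $2^{\dim W_L}$ points at mutual distance at least $\epsilon/2$. For $L=\lceil n^{1/(2m+\delta)}\rceil$ we have $n\epsilon^2\le c_1^2L^\delta\le c_1^2\,\delta!\dim W_L$. After decreasing $c_1$ if necessary, (F) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:limits}}

We use the cube, the cutoff $\chi$ and facts (i)--(iii) of Section~\ref{app:cube}.

\subsubsection{Linear Estimators}

Let $L=\lceil n^{1/(2m+p)}\rceil$, $J=L^p$ and $t=c_1L^{-m}$, and draw $f^*$ uniformly from the functions $th_j$ of \eqref{eq:cos}. We have $|h_j|\le1$ and $\|h_j\|\geq c$. Orthogonality of the cosines on $Q$ gives $\|\sum_jy_jh_j\|^2\le C\sum_jy_j^2$ for real $y_j$.

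Condition on $X_1,\dots,X_n$, and put $\Phi h=\sum_ih(X_i)\varphi_i$ and $s=\sum_i\|\varphi_i\|^2$. Since $\Var(Y\mid X)\geq\frac34$, the conditional risk at $th_j$ is at least $t^2\|h_j-\Phi h_j\|^2+\frac34s$. Moreover,
\[
\frac1J\sum_j\langle\Phi h_j,h_j\rangle=\frac1J\sum_i\Big\langle\varphi_i,\sum_jh_j(X_i)h_j\Big\rangle\le C\sqrt{\frac{ns}J}.
\]
Hence $J^{-1}\sum_j\|h_j-\Phi h_j\|\geq J^{-1}\sum_j\langle h_j-\Phi h_j,h_j\rangle\geq c-C\sqrt{ns/J}$. So either $s\geq cJ/n$, or the average squared bias is at least $ct^2$. Both $J/n$ and $t^2$ are of order $n^{-2m/(2m+p)}$. Averaging over the design proves (a).

\subsubsection{Statistical Query Algorithms}

We follow the pairwise correlation method of \cite{blum}. Let $H$ be the least integer such that $L=H^2$ satisfies $L^{2m+\delta+1/(4b)}\geq n$. Since $\delta+1\le p$, the number of queries is at most $H^{b-2}$. Consider the $H^b$ phases
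\[
q(s)=H\sum_{i=1}^bk_is^i,\qquad k_i\in\{1,\dots,H\}.
\]
Van der Corput's estimate \cite[Proposition 2.1]{stein} states that $|\int_0^1e^{\mathrm iP(s)}ds|\le C_b\,\sigma^{-1/b}$ when $P$ is a real polynomial of degree at most $b$ with a nonconstant coefficient of size at least $\sigma$. Take $C_b\geq1$ and put $\tau=C_bH^{-1/b}$. Then
\begin{equation}\label{eq:corr}
\Big|\int_0^1\cos q\,\cos\tilde q\,ds\Big|\le\tau\quad(q\neq\tilde q),\qquad\frac12-\tau\le\int_0^1\cos^2q\,ds\le1 .
\end{equation}

Draw $q$ and $\varepsilon$ uniformly and independently, and put
\[
f=t\,\chi(z)\,u_\varepsilon(z_1,\dots,z_\delta)\cos q(z_p),\qquad t=c_1L^{-m}.
\]
For $\delta=0$, $u_\varepsilon$ is a single random sign, and we set $\beta_1=1$. The function $u=\cos q$ solves $q'u''-q''u'+(q')^3u=0$, and its $j$-th derivative is $O(L^j)$. By (ii) and (iii), $f\in\FF_{\delta,D}\cap\BB^m(R)$ and $|f|\le\frac12$. By (i), $\|f\|\geq ct$ for large $n$.

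Fix $g$ with $\|g\|=1$. Then $\langle f,g\rangle=t\sum_j\varepsilon_j\int_0^1g_j\cos q\,ds$, where $g_j$ is obtained by integrating $g\chi\beta_j\,d\nu/dz$ over $z_1,\dots,z_{p-1}$. The bumps have disjoint supports, so the Cauchy--Schwarz inequality gives $\sum_j\int_0^1g_j^2\le C_2L^{-\delta}$. Let $\sigma_q=\sum_j(\int_0^1g_j\cos q\,ds)^2$. By \eqref{eq:corr}, the Gram matrix of any $k$ of the functions $\cos q$ has norm at most $1+k\tau$. The sum of the corresponding $\sigma_q$ is thus at most $(1+k\tau)C_2L^{-\delta}$. It follows that at most $1/\tau\le H$ phases have $\sigma_q>2\tau C_2L^{-\delta}$. For every other phase, $nt^2\sigma_q\le CL^{-1/(4b)}$. Hoeffding's inequality in $\varepsilon$ now gives
\begin{equation}\label{eq:query}
\mathbb P\Big(|\langle f,g\rangle|>\frac1{2\sqrt n}\Big)\le H^{1-b}+2\exp\big(-cL^{1/(4b)}\big).
\end{equation}

For a query $\varphi$, put $g_\varphi=\frac12(\varphi(\cdot,1)-\varphi(\cdot,-1))$. Writing the target as a subscript, we have $\EE_f\varphi-\EE_0\varphi=\langle f,g_\varphi\rangle$ and $\Var_f\varphi\geq\frac34\|g_\varphi\|^2$. Hence $\EE_0\varphi$ is an admissible answer whenever $|\langle f,g_\varphi\rangle|\le\|g_\varphi\|/(2\sqrt n)$. Let the oracle give this answer when it is admissible, and the exact mean otherwise.

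Fix the internal randomness of the algorithm and run it with the answers $\EE_0\varphi$. This produces a list of queries and an output $f_0$ that do not depend on $f$. Apply \eqref{eq:query} to each nonzero $g_\varphi$ in the list, and to $f_0$ if it is nonzero, after normalization. By a union bound, with probability $1-o(1)$ the run on $f$ receives the same answers, returns $f_0$, and satisfies
\[
\|f-f_0\|^2\geq\|f\|^2-\frac1{4n}\geq ct^2 .
\]
The last step uses $nt^2\to\infty$. Since $t^2\asymp n^{-2m/(2m+\delta+1/(4b))}$, averaging over $f$ and the internal randomness proves (b). \qed

\end{document}
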